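\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\KL}{KL}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\lS}{\mathtt{S}}
\newcommand{\lI}{\mathtt{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Truncated Hamiltonians and the outcome of training\\ unstructured variational ans\"atze}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barren plateau bounds describe a variational landscape at a random point, and leave open what energy is reached by training. We determine this energy for qubit circuits in two settings. The first is a nearest-neighbor circuit of depth $d$ with a bounded, finite-range Hamiltonian on a $D$-dimensional lattice of $n$ qubits. From any starting point, gradient descent with injected Gaussian noise comes within $\eps n$ of the \emph{global} minimum in expectation after $\exp\widetilde O((d/\eps)^{D+1})$ steps, independently of $n$. If $d$ and $\eps$ are fixed and the circuit ends in general one-qubit rotations, this dynamics ignores added terms of superlogarithmic weight and polynomial total strength. This proves a noisy form of Napp's prediction that gradient descent optimizes a truncated Hamiltonian. The second setting is an arbitrary architecture of independent 2-design entangling gates, unknown to the optimizer, with one Hamiltonian term measured per shot. A combinatorial growth rule with parameter $k$ defines a truncated problem. Up to polynomial factors, any optimizer needs $2^{\Omega(k)}$ shots to improve appreciably on its optimum. Given arbitrary two-qubit controls and unrestricted classical computation, $2^{O(k)}$ shots suffice to approach it.
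\end{abstract}

\maketitle

\section{Introduction}

A variational quantum algorithm adjusts the parameters of a circuit $U(\theta)$ in order to lower the energy $f(\theta)=\langle 0^n|U(\theta)^\dagger HU(\theta)|0^n\rangle$. When the circuit is chosen to suit the hardware, with no regard to $H$, the function $f$ can be exponentially flat at almost every point \cite{mcclean,cerezo,larocca}. Napp \cite{napp} quantified these barren plateaus for a model with random entangling gates. He expressed the variance of each term of $H$ as a probability for the biased random walk of Dalzell et al.\ \cite{dalzell}.

The reason to compute this variance is to anticipate what an optimizer will do, and Napp drew two predictions from it. The first is that gradient descent may often end near the local optima it would have found with the high-weight terms of $H$ deleted. The second is that the contribution of weight-$k$ terms is exponentially hard in $k$ to find, even for methods that search the parameter space more widely. Both concern points selected by training, about which an average over the landscape says little.

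The known results on training leave a wide gap. An optimizer cannot leave a plateau on which every measured quantity is concentrated \cite{dolzhkov,nietner,saem}, but those arguments do not follow an optimizer that makes partial progress. Several architectures have a large initial variance at any depth \cite{zhang,deshpande}, though many of their parameters can have tiny gradients \cite{shirgure}. Anschuetz and Kiani \cite{traps} argue that even shallow circuits are untrainable because almost all of their local minima are poor. Positive results are available in convex regions \cite{harrow}, under overparameterization \cite{you}, and for the landscapes of matrix product states \cite{mps}. General bounds for noisy gradient descent are exponential in the number of parameters \cite{raginsky}.

In this work we address both predictions. In each case we bound the trained energy from above and below.

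We first show that gradient descent with injected noise trains every constant-depth lattice ansatz to within any fixed error of its optimal energy density, for every bounded finite-range Hamiltonian. The number of steps does not depend on the system size (Theorem~\ref{thm:gd}). We assume nothing about the local minima or the starting point. To our knowledge, no such global guarantee was known for these circuits. If the circuit ends in general one-qubit rotations, the same noise hides terms of high weight (Theorem~\ref{thm:blind}). The optimizer then approaches the global optimum of the truncated Hamiltonian, which strengthens the first prediction in the noisy case.

We then consider all optimizers that learn about the random entangling gates by measuring one term at a time, on any architecture. We characterize the energy attainable with a given number of shots, up to a polynomial in that number and the circuit size (Theorem~\ref{thm:leap}). The attainability half assumes arbitrary two-qubit controls and does not charge for a final classical minimization. Here the second prediction has to be corrected. Gates that have been learned give access to further gates, so the cost is set by the largest single step in a growth process. Terms of weight $n$ can be cheap, and terms of weight one with constant variance can be exponentially expensive to minimize.

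Several ingredients are borrowed. Theorem~\ref{thm:gd} is a quantitative relative of the free-energy method for lattice diffusions \cite{holley}. It combines the lattice cutting used in approximation schemes \cite{bansal} with the discretization argument of \cite{vempala}. The growth process is modeled on the leap complexity of sparse Boolean functions \cite{abbe}, and learning a gate along a controlled path recalls \cite{angluin}. We also use the Pauli-path estimates of \cite{angrisani}, signed Pauli averaging \cite{helsen}, voter-model duality \cite{liggett}, and a coupling of the kind used in \cite{dolzhkov}. Families of paths were used to bound the initial variance from below in \cite{zhang}.

\section{Setup and notation}

We use the model of \cite{napp} for qubits. An \emph{architecture} is a sequence of $m$ pairs of qubits, arranged in $d$ layers, in which every qubit occurs. On the $v$th pair the circuit applies
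\begin{equation}
U_v=W'_v(\theta)\,V_v\,W_v(\theta).
\end{equation}
Here $V_v$ is a fixed \emph{entangling gate}. Each of $W_v$ and $W'_v$ is a product of $O(1)$ rotations $e^{-i\theta_jA_j/2}$, where $A_j$ is a Pauli operator on the pair. Each of the $p$ parameters is used once and is taken modulo $2\pi$. We refer to $U_v$ as gate $v$.

The ansatz has \emph{full controls} if all $W_v$ and $W'_v$ can be arbitrary two-qubit unitaries, up to phase. It has \emph{final rotations} if the last operations on every qubit are parameterized rotations about $Z$, $Y$ and $X$, in that order.

We write $H=\sum_xc_xM_x$, where the \emph{terms} $M_x$ are non-identity Pauli strings with $c_x\ne0$. A term has support $\supp(x)$, weight $|x|=|\supp(x)|$ and expectation value $f_x(\theta)$. We set $\|c\|_1=\sum_x|c_x|$. The shift rule
\begin{equation}\label{eq:shift}
\partial_jf(\theta)=\tfrac12\left[f(\theta+\tfrac\pi2e_j)-f(\theta-\tfrac\pi2e_j)\right]
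\end{equation}
holds for every observable. It bounds partial derivatives of all orders by the norm of that observable.

When the $V_v$ are drawn independently from unitary 2-designs, $g_x=\E_Vf_x(\theta)^2$ is the measure of flatness studied in \cite{napp}. It is computed by the following walk. Each qubit starts independently with label $\lS$ with probability $z$, and with label $\lI$ otherwise. A gate leaves equal labels unchanged. It turns unequal labels into $\lS\lS$ with probability $1/5$ and into $\lI\lI$ otherwise. At density $z=1/3$, the probability that all of $\supp(x)$ ends with label $\lS$ equals $g_x$.

\section{Global convergence of noisy gradient descent}

By \emph{noisy gradient descent} we mean the iteration
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-hG_t+\sigma\xi_t ,
\end{equation}
where $G_t$ is an estimate of $\nabla f(\theta_t)$ and $\xi_t$ is a fresh standard Gaussian vector.

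In a \emph{lattice problem}, the qubits fill a box in $\mathbb Z^D$ and the gates act on nearest neighbors. The Hamiltonian is $\sum_iH_i$, where $\|H_i\|\le1$ and $H_i$ is supported within distance $r$ of site $i$. The entangling gates are arbitrary. Implicit constants may depend on $D$, $r$ and the number of rotations per gate.

\begin{theorem}\label{thm:gd}
For every depth $d$ and $0<\eps\le1$ there are $h,\sigma\in(0,1]$ and
\begin{equation}
t_0=\exp O\!\left((d/\eps)^{D+1}\log(2d/\eps)\right),
\end{equation}
with $1/h\le t_0$, such that the following holds for every lattice problem of depth $d$ and any size $n$. If $\E\|G_t-\nabla f(\theta_t)\|^2\le hn$ for all $t$, then from any starting point
\begin{equation}
\E f(\theta_t)\le\min_\theta f(\theta)+\eps n\qquad\text{for all }t\ge t_0 .
\end{equation}
Such gradient estimates can be obtained from $\poly(d)/h$ runs of the circuit per step, if every qubit is read out in each run.
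\end{theorem}

Thus even the total number of circuit runs is independent of $n$. At fixed $\eps$, the number of steps is quasi-polynomial for polylogarithmic depth. The proof is in Appendix~\ref{app:gd}.

Intuitively, a point whose energy exceeds the minimum by $\eps n$ can be improved inside a constant fraction of the cells of a coarse grid. Each improvement lies behind a barrier whose height does not depend on $n$, and the noise crosses these barriers in parallel. The chain as a whole need not be close to equilibrium. An abundance of poor local minima \cite{traps} is therefore compatible with convergence of the energy density.

\section{Truncation of high-weight terms}

The next statement needs no geometry and no bound on the depth.

\begin{theorem}\label{thm:blind}
Consider any ansatz with final rotations, and run \eqref{eq:gd} with $0<\sigma\le1$ from a uniformly random point. However the $G_t$ are chosen, for all $t$, $x$ and $j$,
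\begin{equation}\label{eq:blind}
\E f_x(\theta_t)^2\le e^{-\sigma^4|x|/6},\qquad \E\,\big(\partial_jf_x(\theta_t)\big)^2\le e^{-\sigma^4|x|/6}.
\end{equation}
With exact gradients, deleting all terms of weight at least $k$ changes the law of $(\theta_0,\dots,\theta_t)$ by at most $(h/2\sigma)\sqrt{tp}\,\|c\|_1e^{-\sigma^4k/12}$ in total variation.
\end{theorem}

The exponential suppression in weight, which \cite{napp} found at a random point, therefore persists along the entire noisy trajectory. Combining the two theorems identifies the energy that training reaches.

In the next two corollaries the ansatz has final rotations and the start is uniformly random. The constants $h,\sigma,t_0$ are those of Theorem~\ref{thm:gd}, and $G_t$ estimates the gradient of the \emph{full} objective $f$ with mean squared error at most $hn/4$.

\begin{corollary}\label{cor:trunc}
Fix $d$ and $\eps$, and let $H=H_0+H'$. Suppose that $H_0$ defines a lattice problem with objective $f_0$, that all terms of $H'$ have weight $\omega(\log n)$, and that $\|c\|_1\le\poly(n)$. Then, uniformly in $t\ge t_0$ as $n\to\infty$,
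\begin{equation}
\left|\E f(\theta_t)-\min f_0\right|\le\eps n+o(1).
\end{equation}
\end{corollary}

The neglected terms can carry an extensive energy that the ansatz is able to express. Consider the hopping Hamiltonian $-\sum_{\langle i,j\rangle}(a_i^\dagger a_j+a_j^\dagger a_i)$ on a $\sqrt n\times\sqrt n$ lattice. Map it to qubits by the Jordan--Wigner transformation, along a path that traverses the rows in alternating directions.

\begin{corollary}\label{cor:jw}
For every $\eps$ there is a depth $d$ such that, for this Hamiltonian, the square-lattice brickwork ansatz with full controls, all large $n$ and all $t\ge t_0$,
\begin{equation}
\left|\frac{\E f(\theta_t)}n+\frac2\pi\right|\le3\eps,\qquad\text{whereas}\qquad \frac{\min f}n\le-\frac16-\frac{\sqrt3}\pi+\eps .
\end{equation}
\end{corollary}

The optimizer settles near $-0.637$ per site, the ground energy of decoupled chains, although the ansatz contains states near $-0.718$. The results of this section are proved in Appendix~\ref{app:blind}.

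\section{Matching bounds for arbitrary optimizers}

We now allow any architecture and any Hamiltonian, and draw the $V_v$ independently from 2-designs. An \emph{optimizer} knows the architecture, the controls and $H$, but is not told the $V_v$. In one \emph{shot} it chooses $\theta$ and a term $x$, and receives a $\pm1$ outcome with mean $f_x(\theta)$. It may be adaptive and randomized, and it finally returns a point $\hat\theta$. This covers gradient-based and gradient-free methods built on term-by-term estimates.

The gates cut each qubit's worldline into \emph{wires}, the first of which is an input and the last an output. A \emph{path} follows wires forward in time and may change qubit at a gate. We need three definitions.
\begin{itemize}
\item A \emph{track} is the set of gates on a family of input-to-output paths whose endpoints are exactly the support of some term.
\item The \emph{width} $w(C)$ of a set of gates $C$ is the number of wires entering $C$, input wires included. Cutting the wires that enter or leave $C$ turns it into a circuit on $w(C)$ qubits, which we call its \emph{lines}.
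\item A set of gates $K$ is \emph{$k$-closed} if every track contained in $K\cup C$, for some $C$ with $w(C)\le k$, is already contained in $K$.
\end{itemize}
Let $K_k$ be the smallest $k$-closed set. It is obtained from the empty set by repeatedly adding a track whose new gates fit in a set of width at most $k$.

The \emph{device truncated to $K$} replaces every gate outside $K$ by the completely depolarizing channel. In particular, it deletes any term that contains a qubit whose last gate is outside $K$. Let $E(K)$ be the minimum energy of this device over all unitaries on the gates of $K$, and let $E_k=E(K_k)$. The depolarizing channel is an average of unitaries, so $E(K)$ cannot increase when $K$ grows.

\begin{theorem}\label{thm:leap}
For every architecture, Hamiltonian and integer $k\ge1$:

(a) The run of any optimizer with $N$ shots can be coupled to its run on the device truncated to $K_k$, so that the two differ with probability at most $N\sqrt m\,2^{-k/96}$. Consequently
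\begin{equation}
\E f(\hat\theta)\ge E_k-2\|H\|\,N\sqrt m\,2^{-k/96}.
\end{equation}

(b) With full controls, for every $0<\eps\le1$ there is an optimizer that uses $2^{O(k)}\poly(m/\eps)$ shots and achieves $\E f(\hat\theta)\le E_k+\eps\|H\|$.
\end{theorem}

The constants are absolute. Up to the stated accuracy and polynomial factors, reaching energy $E$ with full controls costs $2^{\Theta(k)}$ shots, where $k$ is the least integer with $E_k\le E$.

The optimizer in (b) is guided by Napp's walk. It maintains a set $K$ of gates that it has learned. These gates can be set to carry a signal almost without loss, so they serve as new inputs and outputs for the remaining circuit. The optimizer runs the walk on that remaining circuit to find a narrow extension of $K$, learns the new gates by tomography, and repeats. This takes classical time $2^{O(k)}$ times a polynomial in $m$, $1/\eps$ and the number of terms. It then solves the minimization that defines $E(K)$, which costs no shots but may be computationally hard.

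The main point in (a) is that no use of the learned gates does substantially better, not even one that feeds entangled states into the unknown gates or routes their outputs back into later ones. The proofs are in Appendices~\ref{app:walk} and~\ref{app:leap}.

\section{Consequences for specific architectures}

The following corollaries assume full controls and the shot model of Theorem~\ref{thm:leap}. We call a family of problems \emph{trainable} if $\poly(m/\eps)$ shots suffice to achieve $\E f(\hat\theta)\le\min f+\eps\|H\|$. The proofs are in Appendix~\ref{app:examples}.

\begin{corollary}\label{cor:local}
Suppose that every qubit meets at most $\chi$ gates and belongs to a term of weight at most $r$, where $r\chi=O(\log n)$. Then the problem is trainable, whatever other terms $H$ has.
\end{corollary}

This includes circuits of bounded local depth \cite{zhang} with few-body terms on all qubits. It also includes the example in \cite{napp} of a constant-depth circuit with terms of weights $1$ and $n$, provided the former cover all qubits. Finally, it includes the problem of Corollary~\ref{cor:jw}, on which noisy gradient descent fails.

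The last two corollaries show that the initial variances can rank architectures in the wrong order.

\begin{corollary}\label{cor:hidden}
Take a brickwork circuit on an open chain of $n$ qubits, of depth $2n<d\le\poly(n)$. Append a gate between each qubit and its own fresh ancilla, and let $H=-\sum_iZ_i$ over all $2n$ qubits. Every term has $g_x\ge1/15$, and $\min f=-2n$. Yet every optimizer with $2^{o(n)}$ shots has $\E f(\hat\theta)\ge-n-o(1)$.
\end{corollary}

\begin{corollary}\label{cor:seed}
Take a brickwork circuit on an open chain of $n$ qubits, of any depth $d$. Whenever qubit $1$ would be idle, let it interact with a fresh ancilla. Suppose that $H$ has a weight-one term on each qubit of the chain. The term on qubit $i$ has $g_x\le2^{-\min(i,(d-1)/2)/48}$, and yet the problem is trainable.
\end{corollary}

The ancillas in Corollary~\ref{cor:seed} can be realized by a single qubit that is reset after each use.

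\section{Discussion}

In both settings the energy reached by training is that of a truncated problem, but the truncations differ. Noisy gradient descent discards terms according to their weight. The best optimizer discards only the gates that cannot be reached through a sequence of narrow steps.

The results have limits. Theorem~\ref{thm:gd} concerns the energy density and has very large constants. It implies no quantum advantage, since lattice energy densities admit classical approximation schemes \cite{bansal}. Its proof uses only light cones and derivative bounds, however, so it also applies to an arbitrary unknown input state. Theorem~\ref{thm:blind} relies on the injected noise and says nothing about noiseless descent. Theorem~\ref{thm:leap}(a) does not cover optimizers that are told the entangling gates, or that process entire measured bit strings.

One question stands out. For a brickwork chain, $K_k$ is empty whenever $k<\min(n,(d-1)/2)$ (Appendix~\ref{app:examples}). In the setting of Theorem~\ref{thm:leap}, a cost exponential in $\min(n,d)$ is therefore unavoidable, while our bound for gradient descent is $\exp\widetilde O(d^2)$ at fixed $\eps$. We do not know whether noisy gradient descent itself succeeds in polynomial time at logarithmic depth.

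\appendix

\section{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

Assign each parameter to one of the sites of its gate, so that a site holds at most $b=O(d)$ parameters and $p\le bn$. The expectation of $H_i$ depends only on parameters within $\ell_\infty$ distance $R=r+d$ of $i$. Put $s=(2R+1)^D$ and $L=s^2b$. By \eqref{eq:shift}, $|\partial_jf|\le s$ and each row of the Hessian has absolute sum at most $L$. Hence $\nabla f$ is $L$-Lipschitz.

Choose $\beta=O((d/\eps)\log(2d/\eps))$, with $\beta\ge2$, so that
\begin{equation}\label{eq:beta}
b\log(35\beta L)\le\eps\beta/4 ,
\end{equation}
and set
\begin{equation}
\ell=\lceil48RD/\eps\rceil,\qquad\Lambda=e^{2\beta\ell^D},\qquad h=\frac{\eps}{56\beta\Lambda L^3},\qquad\sigma^2=\frac{2h}\beta .
\end{equation}
Densities are taken with respect to the uniform probability measure $u$. Let $\nu=e^{-\beta f}/\mathcal Z$ be the Gibbs density. We write $\KL(\mu|\nu)=\E_\mu\log(\mu/\nu)$ and $I(\mu|\nu)=\E_\mu\|\nabla\log(\mu/\nu)\|^2$. A subscript on $I$ restricts the gradient to a set of coordinates.

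We use three standard facts \cite{bgl}.
\begin{enumerate}
\item On the circle of length $2\pi$, $\KL(\mu|u)\le\frac12I(\mu|u)$.
\item Suppose that a reference measure satisfies $\KL\le\lambda I$. After reweighting by a function whose logarithm has oscillation at most $B$, it satisfies $\KL\le e^B\lambda I$.
\item If the factors of a product measure satisfy $\KL\le\lambda I+\Delta_a$, then the product satisfies $\KL\le\lambda I+\sum_a\Delta_a$.
\end{enumerate}

\begin{lemma}\label{lem:lsi}
Every smooth positive density $\mu$ satisfies $\KL(\mu|\nu)\le\Lambda I(\mu|\nu)+\eps\beta n/4$.
\end{lemma}

\begin{proof}
Call a site a \emph{wall site} if one of its coordinates lies in a fixed window of $2R$ consecutive residues modulo $\ell$. By averaging over the position of the window, we can arrange that at most $n'=4RDn/\ell\le\eps n/12$ sites are within distance $R$ of a wall site. Let $W$ be the set of parameters at wall sites, so $|W|\le bn'$. The other sites form cells. Each $\langle H_i\rangle$ depends on at most one cell, and each cell affects at most $\ell^D$ of them.

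Conditioned on $\theta_W$, the measure $\nu$ is therefore a product over cells. The logarithm of each factor has oscillation at most $2\beta\ell^D$. The three facts and the chain rule for relative entropy give
\begin{equation}
\KL(\mu|\nu)\le\Lambda I_{W^c}(\mu|\nu)+\KL(\mu_W|\nu_W).
\end{equation}
Changing $\theta_W$ changes $f$ by at most $2n'$, so $\KL(\mu_W|\nu_W)\le\KL(\mu_W|u)+2\beta n'$.

A density $\rho$ on the circle satisfies $\max\rho\le1+\int|\rho'|\le1+2\pi\sqrt{I(\rho|u)}$. Using $\log(1+y)\le y^2+1/4$, we obtain for any $0<a\le1$
\begin{equation}
\KL(\rho|u)\le\log\max\rho\le aI(\rho|u)+\log(9/\sqrt a).
\end{equation}
We extend this to $\mu_W$ by the third fact, with $a=1/(2\beta^2s^2)$. Jensen's inequality gives
\begin{equation}
I(\mu_W|u)\le\E_\mu\|\nabla_W\log\mu\|^2\le2I_W(\mu|\nu)+2\beta^2s^2|W| .
\end{equation}
Hence $\KL(\mu_W|u)\le I_W(\mu|\nu)+|W|\log(35\beta s)$, and the last term is at most $\beta n'$ by \eqref{eq:beta}. The additive errors total at most $3\beta n'\le\eps\beta n/4$.
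\end{proof}

Following \cite{vempala}, interpolate one step by $\vartheta_\tau=\theta_t-\tau G_t+\sqrt{2/\beta}\,B_\tau$ for $0\le\tau\le h$, where $B$ is a Brownian motion. For $\tau>0$ its density $\mu$ is smooth and positive. It obeys
\begin{equation}
\partial_\tau\mu=\nabla\cdot(\mu\bar G)+\beta^{-1}\Delta\mu,\qquad\bar G(y)=\E[G_t\mid\vartheta_\tau=y].
\end{equation}
Integration by parts, followed by the inequalities of Young and Jensen, gives
\begin{align}
\frac{d}{d\tau}\KL(\mu|\nu)&=-\frac{I(\mu|\nu)}\beta+\E_\mu\Big\langle\nabla\log\frac\mu\nu,\ \nabla f-\bar G\Big\rangle\notag\\
&\le-\frac{I(\mu|\nu)}{2\beta}+\frac\beta2\E\|\nabla f(\vartheta_\tau)-G_t\|^2 .
\end{align}
There is no upward jump at $\tau=0$. Indeed, comparison with the driftless process by data processing shows that $\KL(\mu|u)$ grows by at most $\tau\beta\E\|G_t\|^2/4$.

Since $\E\|G_t\|^2\le2s^2p+2hn$, we have $\E\|\vartheta_\tau-\theta_t\|^2\le6Lnh$. It follows that
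\begin{equation}
\E\|\nabla f(\vartheta_\tau)-G_t\|^2\le2hn+12L^3nh\le14L^3nh .
\end{equation}
Lemma~\ref{lem:lsi} and the choice of $h$ now yield
\begin{equation}
\frac{d}{d\tau}\KL(\mu|\nu)\le-\frac1{2\beta\Lambda}\left(\KL(\mu|\nu)-\frac{\eps\beta n}2\right).
\end{equation}
After the first step the density is at most $(1+3/\sigma)^p$, so $\KL(\mu|\nu)\le n[2\beta+b\log(1+3/\sigma)]$. Consequently $\KL(\mu|\nu)\le3\eps\beta n/4$ at all steps $t\ge t_0$, for some $t_0\ge1/h$ with $\log t_0=O(\beta\ell^D)$. This is the stated bound on $t_0$.

It remains to pass to the energy. On the cube of half-width $(\beta L)^{-1/2}$ around a minimizer, $\beta f\le\beta\min f+p/2$. Thus $\log\mathcal Z\ge-\beta\min f-p\log(6\sqrt{\beta L})$. Using $\KL(\mu|\nu)=\beta\E_\mu f+\KL(\mu|u)+\log\mathcal Z$ and \eqref{eq:beta}, we conclude that
\begin{equation}
\E_\mu f-\min f\le\frac{\KL(\mu|\nu)+p\log(6\sqrt{\beta L})}\beta\le\eps n .
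\end{equation}

For the last claim, color the parameters with $\poly(d)$ colors so that no $\langle H_i\rangle$ depends on two of the same color. All parameters of one color can then be shifted together in \eqref{eq:shift}. The Pauli terms of the $H_i$ fall into $O(1)$ jointly measurable families. Each $\partial_jf$ is estimated from the at most $s$ operators $H_i$ that it affects. Hence $\poly(d)/h$ runs give mean squared error at most $h/b$ in every component. \qed

\section{Proofs of Theorem~\ref{thm:blind} and its corollaries}\label{app:blind}

Let $\rho$ be a state, $Y$ a set of qubits, and $O$ a Hermitian operator on the other qubits. Summing over Pauli strings $Q$ on $Y$ gives
\begin{equation}\label{eq:pauli}
\sum_Q\big(\tr[(Q\otimes O)\rho]\big)^2=2^{|Y|}\|\tr_{Y^c}(O\rho)\|_2^2\le2^{|Y|}\|O\rho\|_1^2\le2^{|Y|}\tr(O^2\rho).
\end{equation}

\subsection{Theorem~\ref{thm:blind}}

Each $\theta_t$, including the uniform $\theta_0$, is distributed as a center plus independent Gaussian noise of variance $\sigma^2$. Condition on the center and on all parameters other than the final rotations. Then
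\begin{equation}
f_x=\tr\Big[\rho\bigotimes_{i\in\supp(x)}\mathbf n_i\cdot(X,Y,Z)\Big]
\end{equation}
for a fixed state $\rho$ and independent random unit vectors $\mathbf n_i$.

If the letter of $M_x$ at $i$ is $X$, condition for the moment on the $X$ angle, and otherwise on the $Z$ angle. In a suitable orthonormal frame we then have $\mathbf n_i=(\cos\phi\cos\psi,\cos\phi\sin\psi,\sin\phi)$, where $\phi$ and $\psi$ are independent Gaussians of variance $\sigma^2$. For all real $A$ and $B$, whatever the mean of $\phi$,
\begin{equation}
\E(A\cos\phi+B\sin\phi)^2\ge\kappa(A^2+B^2),\qquad\kappa=\tfrac12(1-e^{-2\sigma^2}).
\end{equation}
Applying this to $\phi$ and then to $\psi$ shows that $\E\mathbf n_i\mathbf n_i^T\succeq\kappa^2\mathbb I$.

The quantity $\E f_x^2$ depends only on these matrices, which have trace one. We may therefore suppose that, with probability $3\kappa^2$, the vector $\mathbf n_i$ is a uniformly random coordinate axis, and that otherwise it is some other random unit vector. Let $Y$ be the set of sites where the first case occurs. By \eqref{eq:pauli},
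\begin{equation}
\E f_x^2\le\E(2/3)^{|Y|}=(1-\kappa^2)^{|x|}\le e^{-\sigma^4|x|/6},
\end{equation}
where we used $\kappa\ge0.43\sigma^2$ for $\sigma\le1$. The center was arbitrary, so \eqref{eq:shift} gives the same bound for $\partial_jf_x$.

Let $f'$ be the contribution of the deleted terms. By the chain rule, the relative entropy between the two trajectory laws is at most
\begin{equation}
\frac{h^2}{2\sigma^2}\sum_{t'<t}\E\|\nabla f'(\theta_{t'})\|^2\le\frac{h^2}{2\sigma^2}\,tp\,\|c\|_1^2e^{-\sigma^4k/6}.
\end{equation}
Pinsker's inequality completes the proof. \qed

\subsection{Corollaries~\ref{cor:trunc} and~\ref{cor:jw}}

Write $f=f_0+f'$. In Corollary~\ref{cor:trunc}, $\sigma$ is a constant. By \eqref{eq:blind}, both $\E|f'(\theta_t)|$ and $\E\|\nabla f'(\theta_t)\|^2$ are $o(1)$, uniformly in $t$. For large $n$, $G_t$ therefore estimates $\nabla f_0$ with mean squared error at most $hn$, and Theorem~\ref{thm:gd} applies to $f_0$.

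In Corollary~\ref{cor:jw}, let $H_0$ consist of the horizontal bonds. These are nearest-neighbor operators of norm one. A vertical bond at distance $y$ from the turn joining its two rows gives two terms of weight $2y+2$. A parameter at distance $y$ from the nearer side of the lattice affects vertical bonds in only $O(d)$ rows, and only those of weight at least $2(y-d)$. By \eqref{eq:blind}, its component of $\nabla f'$ has root mean square $O_{d,\sigma}(e^{-\sigma^4y/6})$. Hence $\E\|\nabla f'\|^2=O(\sqrt n)$, and in the same way $\E|f'|=O(\sqrt n)$. As before, $|\E f(\theta_t)-\min f_0|\le\eps n+o(n)$.

The ground energy per site of a long open chain tends to $-\frac1{4\pi}\int_0^{2\pi}|2\cos\phi|\,d\phi=-2/\pi$. With full controls and a large constant depth, the ansatz prepares any product of states on long segments of the rows. Thus $|\min f_0/n+2/\pi|\le\eps$ for large $n$, which gives the first claim.

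For the second claim, pair the rows and cut each pair into long blocks of size $2\times w$. Put every block in a state of definite parity. Bonds between blocks then have expectation zero. Outside its own block, the string of a vertical bond covers only whole blocks closer to the turn, and so it reduces to a sign. Each block therefore sees the Hamiltonian of a two-leg ladder, up to a common sign of the rungs that does not affect the spectrum. Choose ground states of definite parity one block at a time, starting at the turn. As $w$ grows, the energy per site tends to
\begin{equation}
-\frac1{4\pi}\int_0^{2\pi}|1+2\cos\phi|\,d\phi=-\frac16-\frac{\sqrt3}\pi .
\end{equation}
The depth needed depends only on $w$. Shorter blocks at the boundary, or an unpaired row, affect $O(\sqrt n)$ sites. \qed

\section{A width bound for the random walk}\label{app:walk}

We construct the walk as follows. Each gate independently \emph{selects} its first incoming wire, its second, or both, with probabilities $1/5$, $1/5$ and $3/5$. Its outgoing wires receive label $\lS$ exactly when all selected wires have label $\lS$.

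The selections also define a \emph{backward process}. Start from a set $X$ of outputs. Whenever a gate has an outgoing wire in the current set, call the gate \emph{active} and replace its outgoing wires by its selected ones. Let $Y$ be the resulting set of inputs. All of $X$ ends with label $\lS$ exactly when all of $Y$ starts with it. At density $z$ this has probability $\E z^{|Y|}$.

Say that a set of gates $C$ \emph{feeds} $X$ if every wire of $X$ is reached from an input by a path whose gates lie in $C$. Let $w^*(X)$ be the least width of such a set. In a trajectory of the walk, call two $\lS$ wires adjacent if they share a gate. If all of $X$ ends with label $\lS$, take the connected components that meet $X$, and let $C_X$ be the set of gates whose outgoing wires belong to them. Then $C_X$ feeds $X$.

\begin{lemma}\label{lem:walk}
For every architecture and nonempty set $X$ of outputs, the walk at density $z=2/45$ satisfies
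\begin{equation}\label{eq:tail}
\Pr\left[X\text{ ends with label }\lS,\ w(C_X)\ge j\right]\le2^{-j/6}.
\end{equation}
Moreover, $\E(2/3)^{|Y|}\le2^{-w^*(X)/48}$ and $\E z^{|Y|}\ge z^{w^*(X)}$.
\end{lemma}

\begin{proof}
Consider a possible trajectory with $a$ initial $\lS$ labels, $u$ flips to $\lS$ and $u'$ flips to $\lI$. Give it the weight $(1/10)^a(9/20)^{u+u'}$. Each connected component is itself a possible trajectory, and weights multiply over components. Let $Z_t(i)$ be the total weight of connected trajectories through the first $t$ gates in which qubit $i$ ends with label $\lS$.

We claim that $Z_t(i)\le1/10$. This holds for $t=0$. Let gate $t$ act on qubits $i_1$ and $i_2$. Removing this gate from a connected trajectory leaves either one component, or two components that contain $i_1$ and $i_2$ respectively.

Suppose that $i\notin\{i_1,i_2\}$, and fix the component containing $i$ at time $t-1$. If it contains both or neither of $i_1,i_2$, it has a single continuation, of the same weight. Otherwise it either flips in one of two ways or merges with a second component. This multiplies the weight by at most $2\cdot\frac9{20}+\frac1{10}=1$ in total. Hence $Z_t(i)\le Z_{t-1}(i)$.

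Suppose instead that $i\in\{i_1,i_2\}$. Let $y$ be the weight at time $t-1$ of connected trajectories containing both qubits. Those containing only $i_1$ have weight at most $\frac1{10}-y$, and likewise for $i_2$. So
\begin{equation}
Z_t(i)\le y+\tfrac9{10}\left(\tfrac1{10}-y\right)+\left(\tfrac1{10}-y\right)^2\le\tfrac1{10},
\end{equation}
which proves the claim.

Now fix a possible value $\gamma$ of the union of the components meeting $X$. It ends with $a+u-u'\ge|X|$ labels $\lS$. For $\gamma$ to occur, $a$ given inputs must have label $\lS$, and each of its flips must have the prescribed outcome. The probability of this is
\begin{equation}
z^a\left(\tfrac15\right)^u\left(\tfrac45\right)^{u'}=2^{-(a+u-u')}\left(\tfrac89\right)^{a+u+u'}\left(\tfrac1{10}\right)^a\left(\tfrac9{20}\right)^{u+u'}.
\end{equation}
A wire entering $C_X$ is either an $\lS$ input or the $\lI$ wire at a flip to $\lS$, so $w(C_X)\le a+u$. Assign each component to the first element of $X$ that it contains. The claim then bounds the total weight of all $\gamma$ by $(11/10)^{|X|}$. The probability in \eqref{eq:tail} is thus at most $(8/9)^j(11/20)^{|X|}\le2^{-j/6}$.

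Taking $j=w^*(X)$ gives $\E z^{|Y|}\le2^{-w^*(X)/6}$. Since $(2/3)^8\le z$, Jensen's inequality gives the second statement.

For the third, take a feeding set of least width. Delete the gates that cannot be reached from an input within it. This does not increase the width, because the remaining gates form a final segment of each line. For each entering wire that is an input, require label $\lS$. For each other entering wire, require its gate to select only the other incoming wire. These requirements are independent and each has probability at least $z$. Together they force $X$ to end with label $\lS$.
\end{proof}

\section{Proof of Theorem~\ref{thm:leap}}\label{app:leap}

\subsection{Closed sets and the remaining circuit}

Let $K$ be a union of tracks, and let $J$ be its complement, regarded as a circuit on $w(J)$ lines. The inputs of $J$ are original inputs or wires coming from $K$. An \emph{exit} is a wire from $J$ to $K$. A \emph{target} is either a single exit or, for some term $x$, the set $X_x$ of outputs in $\supp(x)$ whose last gate is in $J$, provided $X_x$ is nonempty. Feeding and $w^*$ refer to the circuit $J$.

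Suppose that $C$ feeds a target, and choose a feeding path for each wire of the target. These paths extend through $K$ to a track, as follows. Every gate of $K$ is reached from an original input within $K$, so the paths can be extended backward. If the target is an exit, it enters a gate on some track contained in $K$. We continue along a path of that track and include the track's own paths. If the target is $X_x$, we add paths within $K$ to the other outputs in $\supp(x)$. In either case, $K$ together with the gates on the feeding paths is again a union of tracks.

\begin{lemma}\label{lem:closed}
A union of tracks $K$ is $k$-closed if and only if $w^*(X)>k$ for every target $X$.
\end{lemma}

\begin{proof}
If $w^*(X)\le k$ for some target, the extension above shows that $K$ is not $k$-closed.

Conversely, let $A\subseteq K\cup C$ be a track for a term $x$, with $A\not\subseteq K$ and $w(C)\le k$. Let $B$ be the set of gates that can be reached from an input of $J$ by a path within $C\setminus K$. Then $A\setminus K\subseteq B$.

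If some gate of $B$ emits an exit, take the earliest such gate and discard all later gates from $B$. What remains feeds that exit. If no gate of $B$ emits an exit, a path of $A$ that enters $J$ never returns to $K$. In that case $X_x$ is nonempty and $B$ feeds it.

In both cases, a line of $C$ that has entered $B$ stays in $B$ until the line ends or the cutoff time is passed, since leaving sooner would require an earlier exit. So each line enters $B$ at most once, and $w(B)\le w(C)\le k$.
\end{proof}

\subsection{Part (a)}

For a unitary $U$ on $w$ qubits and Pauli strings $P,Q$, let $\T_U(P,Q)=2^{-w}\tr(PUQU^\dagger)$. Then $f_x$ is a sum over labelings of the wires by Pauli matrices, with $M_x$ on the outputs. Each labeling contributes a factor $\T_{U_v}$ for every gate and a factor $\langle0|\cdot|0\rangle$ for every input.

For a two-qubit gate, $\T$ is the direct sum of the entry $1$, for the identity label, and a matrix in $SO(15)$. Under a 2-design, the entries of this matrix are uncorrelated, with mean zero and variance $1/15$. Labelings that differ on a wire of a random gate therefore have uncorrelated contributions. Of the 15 non-identity labels, three act only on the first wire, three only on the second, and nine on both. These proportions are the selection probabilities of Appendix~\ref{app:walk}. So a circuit $B$ of independent 2-design gates satisfies
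\begin{equation}\label{eq:moment}
\E\,\T_B(P,Q)\T_B(P',Q')=\delta_{PP'}\,\delta_{QQ'}\,3^{-|Q|}\Pr[Y_P=\supp Q],
\end{equation}
where $Y_P$ is the result of the backward process started from $\supp P$.

\begin{lemma}\label{lem:variance}
Let $K$ be a $k$-closed union of tracks. Put arbitrary fixed unitaries on $K$ and independent 2-design gates on $J$. Let $\bar f_x$ be the expectation value of a term on the device truncated to $K$. Then $\E(f_x-\bar f_x)^2\le3m\,2^{-k/48}$.
\end{lemma}

\begin{proof}
List the at most $2m$ exits as $e_1,e_2,\dots$, in the order of the gates that emit them. Let $F_i$ be the sum over labelings in which $e_i$ is the first exit with a non-identity label. Let $F_*$ be the sum over labelings in which every exit has the identity label. These sums are pairwise orthogonal in $L^2$, and they add up to $f_x$. If $X_x$ is empty then $F_*=\bar f_x$, and otherwise $\bar f_x=0$. It suffices to bound $\E F_i^2$, and $\E F_*^2$ when $X_x$ is nonempty, by $2^{-k/48}$.

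Let gate $t$ emit $e_i$, and let $B$ consist of the gates of $J$ up to time $t$. Condition on the later gates, and evolve $M_x$ backward through them to just after time $t$. Write the result as $\sum_PP\otimes O_P$. Here $P$ runs over Pauli strings on the current wires that come from $B$, and $O_P$ acts on the other current wires. The evolved operator squares to the identity, so a partial trace gives $\sum_PO_P^2=\mathbb I$.

A wire that leaves $B$ and ends before time $t$ is an earlier exit, so it has the identity label in $F_i$. For the gate of $K$ that receives it, this is the same as receiving a maximally mixed qubit. Run the gates of $K$ up to time $t$, with maximally mixed states on these wires and $|0\rangle$ on the original inputs. This produces a joint state $\rho$ of the wires entering $B$ and the wires on which $O_P$ acts. It does not depend on the gates of $B$, and
\begin{equation}
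F_i=\sum_{P\in\mathcal P}\sum_Q\T_B(P,Q)\,\tr[(Q\otimes O_P)\rho].
\end{equation}
Here $P$ is extended by the identity to the other outputs of $B$, and $\mathcal P$ is the set of strings that are trivial on $e_1,\dots,e_{i-1}$ and nontrivial on $e_i$. By \eqref{eq:moment} and then \eqref{eq:pauli},
\begin{equation}
\E F_i^2\le\sum_{P\in\mathcal P}\tr(O_P^2\rho)\,\E(2/3)^{|Y_P|}\le\max_{P\in\mathcal P}\E(2/3)^{|Y_P|}.
\end{equation}
The inputs of $B$ are inputs of $J$, so a set that feeds $\supp P$ in $B$ also feeds $e_i$ in $J$. By Lemma~\ref{lem:closed} its width exceeds $k$. Lemma~\ref{lem:walk} now gives the bound. The same argument applies to $F_*$ with $t=m$, where the only string $P$ that occurs has support $X_x$.
\end{proof}

Take $K=K_k$. Run the optimizer on the true and truncated devices with the same $V_v$ and the same internal randomness, and couple the outcomes optimally. The queries of the truncated run are independent of the entangling gates in $J$. Given such a query and the entangling gates in $K$, the gates $U_v$ in $J$ are still independent 2-designs. The probability that the runs first disagree at a given shot is therefore at most
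\begin{equation}
\tfrac12\E|f_x-\bar f_x|\le\sqrt m\,2^{-k/96}.
\end{equation}
A union bound gives the coupling claim. The output of the truncated run is also independent of the entangling gates in $J$. Its expected true energy thus equals its expected truncated energy, which is at least $E_k$. Since $|f|\le\|H\|$, part (a) follows. \qed

\subsection{Part (b)}

Let $\eta$ be a sufficiently small constant multiple of $\eps/m$. Call gate $v$ \emph{learned} if we know a unitary $\hat V_v$ with $\|\T_{\hat V_v}-\T_{V_v}\|\le\eta$ in operator norm.

\begin{lemma}\label{lem:learn}
Let $K$ be a union of tracks whose gates are learned. Let $C\subseteq J$, of width $w$, feed a target $X$, and let $v$ lie on a feeding path. With full controls, $v$ can be learned with failure probability $\zeta$ from $2^{O(w)}\eta^{-2}\log^2(2/\zeta)$ shots.
\end{lemma}

\begin{proof}
We can \emph{impose} a Pauli label on a wire. To do so, insert a uniformly random Pauli matrix on the wire, and reverse the sign of the outcome if it anticommutes with the label. In expectation, only labelings with the imposed label survive. The inserted matrices are absorbed into the controls and are redrawn at every shot.

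Let $Y_0$ be the set of wires entering $C$ that are inputs of $J$. A \emph{probe} consists of the following independent, uniformly random choices: a Pauli string $Q$ on $Y_0$, non-identity labels $Q_v$ and $P_v$ for the incoming and outgoing pairs of $v$, and a Clifford gate to follow each entangling gate in $C\setminus\{v\}$.

Given a probe, extend $\supp Q$ backward and $X$ forward through $K$, as described before Lemma~\ref{lem:closed}. This determines a term $x$, which is the one we measure. Label $Y_0$ by $Q$ and the outputs by $M_x$. Label all other wires of $X$ and of the extension by $Z$. Give the identity label to every remaining wire that does not join two gates of $C$. Impose all these labels, together with $Q_v$ and $P_v$. If two imposed labels conflict, the mean outcome is zero.

Rotate each original input to a $+1$ eigenstate of its label. At every gate of $K$, the incoming and outgoing labels are both trivial or both nontrivial. In the second case, cancel the gate using its estimate and apply a Clifford gate that maps one label to the other. This contributes a factor in $[1-\eta,1]$. All other gates outside $C$ contribute $1$. The signed outcome therefore has mean
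\begin{equation}
\alpha\,\T_{U_v}(P_v,Q_v),\qquad\alpha=\alpha_K\alpha_C,\qquad\tfrac12\le\alpha_K\le1 .
\end{equation}
Here $\alpha_C$ is the sum, over the labels that remain free, of the product of the factors from $C\setminus\{v\}$. The number $\alpha$ does not depend on $U_v$. Also $|\alpha|\le1$, since some choice of $U_v$ makes the mean equal to $\alpha$.

The random Clifford gates make the other gates of $C$ independent 2-designs. By orthogonality of labelings,
\begin{equation}
\sum_{Q,Q_v,P_v}\E\alpha_C^2=15\Pr[v\text{ is active and }Y\subseteq Y_0],
\end{equation}
where the backward process runs in $C$ from $X$.

We claim that this probability is at least $25^{-w}$. Give the wires of $Y_0$ the value $0$ and the other wires entering $C$ the value $2$. Let each gate output the largest value among its selected wires, except that $v$ raises an output of $0$ to $1$. The event in question says that the largest value on $X$ is exactly $1$.

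Go forward in time and make two requirements. A gate with exactly one incoming $2$ must select only its other wire. A gate with incoming values $0$ and $1$ must include the $1$ in its selection. Each requirement holds with probability at least $1/5$. The first lowers the number of lines with value $2$, which never increases. The second raises the number of lines with value $1$, which never decreases. So each is invoked at most $w$ times. Under these requirements, every wire reachable from $Y_0$ has value at most $1$, and every wire reachable from $v$ has value $1$. This proves the claim.

There are at most $4^w15^2$ choices of labels, so a random probe has $\E\alpha^2\ge\delta$, where $\delta=100^{-w}/60$. Hence $\Pr[\alpha^2\ge\delta/2]\ge\delta/2$. Draw $O(\delta^{-1}\log(2/\zeta))$ probes.

The Clifford group is transitive on non-identity labels. By placing Clifford gates on both sides of $V_v$, each probe gives access to every entry of $\alpha\T$, where $\T\in SO(15)$ is the nontrivial block of $\T_{V_v}$. Estimate this matrix for each probe to within $c\eta\sqrt\delta$, for a small constant $c$, and keep the estimate of largest norm. Except with probability $\zeta$, all estimates are accurate and the chosen probe has $|\alpha|\ge\sqrt\delta/2$. Dividing by the norm gives $\pm\T$ to within $O(c\eta)$. The determinant fixes the sign, because 15 is odd. A search over a net of two-qubit unitaries then gives $\hat V_v$. Hoeffding's inequality gives the number of shots.
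\end{proof}

The optimizer starts with $K=\emptyset$ and repeats the following round.
\begin{enumerate}
\item For each target $X$, simulate the walk on $J$ at density $2/45$, a total of $2^{O(k)}\log(m/\eps)$ times.
\item If in some simulation $X$ ends with label $\lS$ and $w(C_X)\le36k$, choose feeding paths in $C_X$. Learn their gates by Lemma~\ref{lem:learn} and add them to $K$. If no simulation succeeds, stop.
\end{enumerate}
The set $K$ remains a union of tracks, and there are at most $m+1$ rounds. If $K$ is not $k$-closed, then some target has $w^*(X)\le k$ by Lemma~\ref{lem:closed}. By Lemma~\ref{lem:walk}, one simulation for that target succeeds with probability at least $(2/45)^k-2^{-6k}\ge2^{-5k-1}$.

Take $\zeta$ to be a small multiple of $\eps/m$. Then, with probability at least $1-\eps/4$, every estimate is accurate and the final set $K$ is $k$-closed. In that case $K\supseteq K_k$, and so $E(K)\le E_k$.

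Finally, compute unitaries that attain $E(K)$ to within $\eps\|H\|/4$, and implement them using the $\hat V_v$. After every gate outside $K$, apply an independent uniformly random two-qubit Pauli operator. This depolarizes those gates in expectation. The errors in the $\hat V_v$ change the energy by $O(m\eta)\|H\|\le\eps\|H\|/4$, and the failure event contributes at most $\eps\|H\|/2$. \qed

\section{Proofs of Corollaries~\ref{cor:local}--\ref{cor:seed}}\label{app:examples}

\subsection{Corollary~\ref{cor:local}}

The worldlines of the qubits in a term of weight at most $r$ form a track with at most $r\chi$ gates. Its width is at most $2r\chi$. Every gate lies on such a track, so $K_{2r\chi}$ contains all gates. Apply Theorem~\ref{thm:leap}(b). \qed

\subsection{Corollary~\ref{cor:hidden}}

Let a set of gates $C$ contain an input-to-output path in a brickwork chain of depth $d$. Widths add over connected components, so we may assume that $C$ is connected. If $C$ touches every qubit, then $w(C)\ge n$. Otherwise it misses a qubit, say to its left. In any two consecutive layers, the leftmost gate of $C$ is joined by a wire to a gate outside $C$ in the other layer. This gives $d-1$ distinct wires among the $2w(C)$ that enter or leave $C$. Hence $w(C)\ge\min(n,(d-1)/2)$.

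In the corollary, each appended gate is a track of width $2$. By the bound just proved and Lemma~\ref{lem:closed}, the appended gates form $K_{n-1}$ when $n\ge3$. On the truncated device, each of them receives a state with eigenvalues $\frac12,\frac12,0,0$. The eigenvalues of $-Z\otimes\mathbb I-\mathbb I\otimes Z$ are $-2,0,0,2$, so $E_{n-1}=-n$. Theorem~\ref{thm:leap}(a) gives the bound on the energy.

Setting every gate to the identity gives energy $-2n$. Also $g_x\ge\frac15\cdot\frac13$, by considering the event that the last gate selects only its ancilla and the ancilla has label $\lS$. \qed

\subsection{Corollary~\ref{cor:seed}}

Every path from an input to an output of the chain is a track. Consider the paths that enter from an ancilla and then follow qubit $1$. Taken from latest to earliest, each adds at most two gates, and the full worldline of qubit $1$ adds at most one more. So $K_4$ contains all gates on qubit $1$.

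Suppose that $K_4$ contains all gates on qubit $i$, and let $v$ act on $(i+1,i+2)$. The gates just before and after $v$ on qubit $i+1$, where they exist, act on qubit $i$. Hence there is a track whose only new gate is $v$. By induction $K_4$ contains every gate, and Theorem~\ref{thm:leap}(b) applies.

A connected set that feeds output $i$ either touches all of the qubits $1,\dots,i$ or misses qubit $1$. In the second case, the preceding subsection shows that its width is at least $(d-1)/2$. Therefore $w^*\ge\min(i,(d-1)/2)$, and Lemma~\ref{lem:walk} bounds $g_x=\E3^{-|Y|}$ as claimed. \qed

\end{document}
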